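# TRACE: Toward Optimal Convergence in Training Memory-Based Dynamic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based dynamic graph neural networks (MDGNNs) process the events of a temporal batch in parallel, so their training gradient is computed from stale memory. Su, Zou and Wu (2024) measure the effect by the memory coherence $\mu$. For $T$ epochs of $K$ batches, they state a bound of order $\sqrt K(L\Delta/\mu^2+\sigma^2\log T)/\sqrt T$ on the squared gradient norm. Analyses of biased stochastic gradient descent remove the logarithm, but still need order $\mu^{-2}$ epochs even without noise. We determine the optimal rate when the stale gradient is Lipschitz and its norm exceeds that of the true gradient by at most $G$. The rate is
$$
\frac{L\Delta}{\mu^{4/3}T}+\frac{G^{1/2}(L\Delta)^{3/4}}{\mu T^{3/4}}+\frac{\sigma\sqrt{KL\Delta}}{\mu\sqrt T}.
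$$
It is attained by TRACE, a randomized prediction-correction method. We prove a matching lower bound for all randomized methods when $\mu$ is below an absolute constant and $T$ is large. Randomization is necessary: for deterministic methods the optimal exponents in the first two terms are $\mu^{-2}$ and $T^{-2/3}$, and standard training attains them.

## 1 INTRODUCTION

Many relational data sets arrive as streams of timestamped interactions. Dynamic graph neural networks learn representations of such streams. Their memory-based variants, such as JODIE (Kumar et al., 2019) and TGN (Rossi et al., 2020), keep a state for every vertex and revise it after each interaction.

These revisions are sequential by nature. To use parallel hardware, training groups consecutive events into temporal batches and ignores the dependencies inside each batch. Su et al. (2024) call this *temporal discontinuity*. As a result, training follows a stale gradient $g$ in place of the gradient $\nabla\mathcal L$ of the sequential loss. Their main theorem assumes that the two are aligned, with memory coherence at least $\mu$, and states
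$$
\min_{t\le T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\Big(\frac{2\sqrt K L\Delta}{\mu^2}+\sqrt K\sigma^2\log T\Big)\frac1{\sqrt T}. \tag{1}
$$
Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\sigma^2$ is the sampling variance of a batch.

The best general bound we know of comes from biased SGD (Bottou et al., 2018; Demidovich et al., 2023). If $\|g\|\le G+\|\nabla\mathcal L\|$, one update per epoch with a tuned step size gives
$$
O\Big(\frac{L\Delta}{\mu^2T}+\frac{G\sqrt{L\Delta}}{\mu\sqrt T}+\frac{\sigma\sqrt{KL\Delta}}{\mu\sqrt T}\Big). \tag{2}
$$
The first two terms carry the cost of temporal discontinuity. Unlike the last term, they do not shrink when the loss is averaged over more events. This paper improves both and finds their optimal form. We use one property that (2) does not use: the stale gradient is itself Lipschitz. Our contributions are as follows.

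- We sharpen the analysis of standard training. The bound has no logarithm, and the term containing $G$ decays as $T^{-2/3}$ (Theorem 1).
- We propose TRACE (TRAjectory-Corrected Extrapolation). It replaces $\mu^{-2}$ in the first term of (2) by $\mu^{-4/3}$, and $T^{-1/2}$ in the second by $T^{-3/4}$ (Theorem 2).
- We prove that TRACE is optimal among randomized methods and that standard training is optimal among deterministic ones (Theorem 3). The bounds match up to absolute constants, jointly in all parameters.

## 2 RELATED WORK

**Training Dynamic Graph Neural Networks.** The closest work is Su et al. (2024), whose formulation we adopt. Their memory coherence is a counterpart of the gradient coherence of Dai et al. (2019). Sheng et al. (2024) state an $O(T^{-1/2})$ rate for pipelined training with bounded memory error. Recent methods manage temporal dependencies across workers (Chen et al., 2026) or reconstruct the missing states inside a batch (Gharwi et al., 2026). These methods change how the stale gradient is produced. We ask how best to use a given one.

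**Biased Gradients.** Inner-product conditions are standard for biased SGD and stochastic approximation (Bottou et al., 2018; Demidovich et al., 2023; Dieuleveut et al., 2023). For other models of bias, see Ajalloeian and Stich (2020), Shyam and Bullins (2026), and the survey of Berahas et al. (2026). With exact gradients, a fixed data order is known to produce a $T^{-2/3}$ term (Mishchenko et al., 2020; Koloskova et al., 2024). The sampling term in our bounds is not new, and its optimality follows from Arjevani et al. (2023).

**Randomized Integration.** Comparing an iteration with a differential equation goes back to Ljung (1977). The prediction step of TRACE is the randomized midpoint rule (Kruse and Wu, 2017; Shen and Lee, 2019), a relative of the extragradient step (Korpelevich, 1976). Its correction is a two-level form of the debiasing of Rhee and Glynn (2015). Our lower bounds use the bump functions behind Bakhvalov's (1959) quadrature bounds and a change of variables from averaging theory (Sanders et al., 2007). Lower bounds for solving differential equations (Heinrich and Milla, 2008) do not directly give ours, since an optimizer need not follow any trajectory.

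## 3 PRELIMINARY AND BACKGROUND

**Events and Temporal Batches.** A chronological event set $\mathcal E$ is split into $K$ consecutive batches. Let $\mathcal L(\theta)$ be the loss of an epoch when all events are processed sequentially. Let $g_k(\theta)$ be the mean training gradient of batch $k$ under parallel processing, and let $g=\sum_kg_k$ be the *stale gradient*. Memory is detached during back-propagation, so $g$ need not be the gradient of any function.

**Training MDGNNs.** In each epoch, a training method queries batches $1,\dots,K$ in order, at points of its choice. It observes only the sampled gradients $\hat g_k$. Standard training uses
$$
\theta_t^{(k)}=\theta_t^{(k-1)}-\eta\,\hat g_k(\theta_t^{(k-1)}),\qquad \theta_t^{(0)}=\theta_t,\quad\theta_{t+1}=\theta_t^{(K)}. \tag{3}
$$
We call a method *deterministic* if its query points are functions of the earlier answers. Its output may be such a function, or may be drawn at random from the points at which its epochs start. Methods know the constants in the assumptions below. The dimension is unrestricted.

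**Assumption 1.** Given the past, $\hat g_k(\theta)$ has mean $g_k(\theta)$ and satisfies $\mathbb E\|\hat g_k(\theta)-g_k(\theta)\|^2\le\sigma^2$.

**Assumption 2.** We have $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$, and both $\nabla\mathcal L$ and $g$ are $L$-Lipschitz.

An epoch with frozen parameters returns $\hat g(\theta)=\sum_k\hat g_k(\theta)$. This vector has mean $g(\theta)$ and variance at most $V:=K\sigma^2$.

### 3.1 Temporal Discontinuity and Memory Coherence

**Assumption 3.** There are $\mu\in(0,1]$ and $G\ge0$ such that, for all $\theta$,
$$
\langle g(\theta),\nabla\mathcal L(\theta)\rangle\ge\mu\|\nabla\mathcal L(\theta)\|^2,\qquad \|g(\theta)\|\le G+\|\nabla\mathcal L(\theta)\|.
$$

Su et al. (2024) define coherence for single events, but their proof applies both inequalities to the aggregated gradient, with $G=0$. The aggregated form is needed, because coherence of single events does not imply convergence (Appendix A.2).

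Standard training moves the parameters within an epoch. Its analysis therefore needs a batchwise version of these conditions, which TRACE does not need.

**Assumption 4.** Each $g_k$ is $L_k$-Lipschitz with $\sum_kL_k\le L$. Moreover, $\|\sum_{l\le k}g_l(\theta)\|\le G+\|\nabla\mathcal L(\theta)\|$ for all $k$ and $\theta$.

## 4 THEORETICAL ANALYSIS OF MDGNN TRAINING

An output $\hat\theta$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2$. Since $\|\nabla\mathcal L(\theta_0)\|^2\le2L\Delta$, we assume $\varepsilon^2\le2L\Delta$. Put
$$
\gamma=1+\frac G\varepsilon,\qquad \Gamma=\frac{\gamma}{\mu^2},\qquad c_0=10^{-5}.
$$
The letters $c$ and $C$ denote positive absolute constants. We begin with the unchanged algorithm.

**Theorem 1.** *Under Assumptions 1–4, run (3) with $\eta=\frac{c_0}{L}\min\{\mu/\gamma,\ \mu\varepsilon^2/V\}$. A uniformly chosen epoch iterate is $\varepsilon$-stationary after*
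$$
O\Big(\frac{L\Delta}{\varepsilon^2}\Big(\Gamma+\frac{K\sigma^2}{\mu^2\varepsilon^2}\Big)\Big)
$$
*epochs. Equivalently, a budget of $T$ epochs gives the rate*
$$
O\Big(\frac{L\Delta}{\mu^2T}+\Big(\frac{GL\Delta}{\mu^2T}\Big)^{2/3}+\frac{\sigma\sqrt{KL\Delta}}{\mu\sqrt T}\Big).
$$

The proof is in Appendix B. Coherence says that $\mathcal L$ decreases along the *stale flow* $\dot x=-g(x)$, however large $g$ is. We therefore charge each epoch only for its deviation from this flow, while the usual analysis charges for the whole step. A method that follows the flow more accurately should then converge faster, and our main result confirms this.

**Theorem 2.** *Under Assumptions 1–3, TRACE returns an $\varepsilon$-stationary point within*
$$
O\Big(\frac{L\Delta}{\varepsilon^2}\Big(\Gamma^{2/3}+\frac{K\sigma^2}{\mu^2\varepsilon^2}\Big)\Big)
$$
*epochs. Equivalently, for every budget $T\ge1$ it can be tuned so that*
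$$
\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le C\Big(\frac{L\Delta}{\mu^{4/3}T}+\frac{G^{1/2}(L\Delta)^{3/4}}{\mu T^{3/4}}+\frac{\sigma\sqrt{KL\Delta}}{\mu\sqrt T}\Big). \tag{4}
$$

The proof is in Appendix C. For $G=0$ and $T\ge2$, the bound (4) is at most a constant times (1), because $2\sigma\sqrt{L\Delta}/\mu\le L\Delta/\mu^2+\sigma^2$. If also $\sigma=0$, it replaces $\sqrt K\mu^{-2}T^{-1/2}$ in (1), and $\mu^{-2}T^{-1}$ in (2), by $\mu^{-4/3}T^{-1}$.

Next, we show that neither theorem can be improved within its class of methods.

**Theorem 3.** *There are absolute constants $c,C,\mu_0>0$ with the following property. Let $\mu\le\mu_0$ and $L\Delta/\varepsilon^2\ge C\log(2\Gamma)$. Suppose a method returns an $\varepsilon$-stationary point within $T$ epochs on every instance satisfying Assumptions 1–4. Then*
$$
T\ge c\,\frac{L\Delta}{\varepsilon^2}\Big(\Gamma^{2/3}+\frac{K\sigma^2}{\mu^2\varepsilon^2}\Big).
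$$
*If the method is deterministic, the same holds with $\Gamma$ in place of $\Gamma^{2/3}$.*

The proof is in Appendix D. In the hard instance, finding a stationary point requires learning order $L\Delta/\varepsilon^2$ hidden bits. The stale flow writes these bits into the parameters one at a time. Each bit is encoded in the mean of a rapidly oscillating function. Recovering it takes order $\Gamma^{2/3}$ random evaluations, or order $\Gamma$ deterministic ones.

## 5 TRAjectory-Corrected Extrapolation (TRACE) Method

TRACE has two components, a randomized prediction and an occasional correction. Its parameters are
$$
h=c_0\min\Big\{\Big(\frac{\mu}{\gamma^2}\Big)^{1/3},\frac{\mu\varepsilon^2}{V}\Big\},\qquad \eta=\frac hL,\qquad n=\Big\lceil\frac h\mu\Big\rceil,\qquad N=\Big\lceil\frac{100L\Delta}{\mu h\varepsilon^2}\Big\rceil. \tag{5}
$$
Every occurrence of $\hat g$ below is a fresh epoch with frozen parameters. We write $x(s)$ for the stale flow started at the current iterate $\theta$.

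### 5.1 Randomized Prediction

For $U$ uniform on $[0,1]$, the flow satisfies $x(\eta)=\theta-\eta\,\mathbb E\,g(x(U\eta))$. We draw $U$, predict $x(U\eta)$, and evaluate the stale gradient at the prediction:
$$
y=\theta-U\eta\,\hat g(\theta),\qquad d=\hat g(y). \tag{6}
$$
Unless $h$ is small, the bias of $d$ can outweigh the decrease that coherence guarantees.

### 5.2 Occasional Correction

With probability $1-1/n$ we set $d'=0$. With probability $1/n$ we compute a finer prediction and a correction:
$$
y_0=\theta,\qquad y_{j+1}=y_j-\frac{U\eta}{n}\hat g(y_j)\quad(0\le j<n),\qquad d'=\sum_{j=1}^n\big(\hat g(y_n)-\hat g(y)\big). \tag{7}
$$
The update is $\theta^+=\theta-\eta(d+d')$. Its mean uses the fine prediction, since $\mathbb E[d+d']=\mathbb E\,g(y_n)$.

### 5.3 Theoretical Discussion of TRACE

**Bias and Variance.** The correction lowers the bias and changes the variance bound only by a constant factor.

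**Proposition 1.** *Let $S=G+\|\nabla\mathcal L(\theta)\|$ and $R=\eta^2(h^2S^2+V)$. Given $\theta$,*
$$
\|\mathbb E[\theta^+-x(\eta)]\|^2\le\frac{8h^2R}{n},\qquad \mathbb E\|\theta^+-x(\eta)\|^2\le88R,\qquad \mathbb E\|y-x(U\eta)\|^2\le8R.
$$

The proof is in Appendix C.

**Complexity.** An iteration takes five epochs on average and stores a constant number of parameter vectors. Batches stay in chronological order, and neither $\mathcal L$ nor $\nabla\mathcal L$ is ever evaluated.

## 6 CONCLUSION

We determined the optimal convergence rate of training with a coherent, Lipschitz stale gradient. For $G=\sigma=0$, the number of epochs grows as $\mu^{-2}$ for deterministic methods and as $\mu^{-4/3}$ for randomized ones. For $G>0$ and $\sigma=0$, the corresponding rates are $T^{-2/3}$ and $T^{-3/4}$.

**Limitations and Future Work.** We report no experiments and have not optimized constants. The improvement over (2) relies on the Lipschitz continuity of $g$, and it does not affect the sampling term, which was already optimal. The lower bounds require small $\mu$, use non-gradient fields, and concern methods that observe only stale gradients. Particular architectures, or occasional sequential passes, may allow faster rates.

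## References

- A. Ajalloeian and S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- N. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *Journal of Complexity*, 2015.
- A. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.
- L. Bottou, F. Curtis and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 2018.
- L. Chen et al. DepTGL: A parallel framework for memory-based TGNN training with adaptive temporal data dependency management. arXiv:2608.16305, 2026.
- W. Dai, Y. Zhou, N. Dong, H. Zhang and E. Xing. Toward understanding the impact of staleness in distributed machine learning. *ICLR*, 2019.
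- Y. Demidovich, G. Malinovsky, I. Sokolov and P. Richtárik. A guide through the zoo of biased SGD. *NeurIPS*, 2023.
- A. Dieuleveut, G. Fort, E. Moulines and H.-T. Wai. Stochastic approximation beyond gradient for signal processing and machine learning. *IEEE Transactions on Signal Processing*, 2023.
- H. Gharwi, K. Shu and Y. Dai. AnchorRM: Parallel intra-batch state reconstruction with anchor-based residual memory for temporal graph neural networks. arXiv:2610.27558, 2026.
- S. Heinrich and B. Milla. The randomized complexity of initial value problems. *Journal of Complexity*, 2008.
- A. Koloskova, N. Doikov, S. Stich and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. *ICML*, 2024.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.
- R. Kruse and Y. Wu. Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients. *Computational Methods in Applied Mathematics*, 2017.
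- S. Kumar, X. Zhang and J. Leskovec. Predicting dynamic embedding trajectory in temporal interaction networks. *KDD*, 2019.
- L. Ljung. Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control*, 1977.
- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- E. Rossi et al. Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637, 2020.
- J. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.
- R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
- G. Sheng, J. Su, C. Huang and C. Wu. MSPipe: Efficient temporal GNN training via staleness-aware pipeline. *KDD*, 2024.
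- A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
- J. Su, D. Zou and C. Wu. PRES: Toward scalable memory-based dynamic graph neural networks. *ICLR*, 2024.

## A ALGORITHM AND FURTHER DISCUSSION

### A.1 TRACE

1. Set the parameters by (5). Draw $N$ independent coins, each showing heads with probability $1/n$.
2. If more than $2N/n$ coins show heads, return $\theta_0$.
3. Starting from $\theta_0$, perform one iteration per coin. Compute (6). Compute (7) on heads, and set $d'=0$ on tails. Update $\theta\leftarrow\theta-\eta(d+d')$.
4. Return the prediction $y$ of a uniformly chosen iteration.

A correction takes $3n$ epochs, so the method never uses more than $8N$ epochs.

### A.2 Coherence of Single Events Is Insufficient

Take one batch with two events whose losses are $\frac12(\theta+1)^2$ and $\frac s2(\theta-1)^2$. The memory $s$ equals $2$ when fresh and $1$ when stale. The second event has coherence $1/2$ if gradients are taken in $\theta$, and coherence $1$ if they are taken in $s$. However, $g(\theta)=2\theta$ and $\nabla\mathcal L(\theta)=3\theta-1$. Standard training from $\theta_0=0$ never moves, and $|\nabla\mathcal L(\theta_t)|=1$ for all $t$.

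## B PROOF OF THEOREM 1

In Appendices B and C we divide $\mathcal L$ and all gradients by $L$. This leaves $L\Delta/\varepsilon^2$, $\gamma$ and $V/\varepsilon^2$ unchanged. We may thus take $L=1$, and the step size is $h\le1/8$.

Fix the current iterate $\theta$, and let $x(s)$ solve $\dot x=-g(x)$ with $x(0)=\theta$. Define
$$
S=G+\|\nabla\mathcal L(\theta)\|,\qquad A^2=\frac1h\int_0^h\|\nabla\mathcal L(x(s))\|^2ds,\qquad Z=\varepsilon^2+A^2.
$$
Expectations within an iteration are conditional on the past, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 1.** *For $s,s'\in[0,h]$,*
$$
\|x(s)-x(s')\|\le2S|s-s'|,\qquad \|\nabla\mathcal L(x(s))\|\le A+2hS,\qquad S\le2\gamma\sqrt Z.
$$

*Proof.* The maximal speed $\bar S$ on $[0,h]$ satisfies $\bar S\le S+h\bar S$, which gives the first bound. Some $s'$ has $\|\nabla\mathcal L(x(s'))\|\le A$, which gives the second. At $s=0$, the second bound yields $S\le G+A+S/4$. Hence $S\le\frac43\gamma(\varepsilon+A)\le2\gamma\sqrt Z$. ∎

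**Lemma 2.** *Suppose every iteration produces a new iterate $\theta^+$ and a candidate $y$. Put $e_1=\|\mathbb E[\theta^+-x(h)]\|$ and $e_2=\mathbb E\|\theta^+-x(h)\|^2$, and suppose*
$$
\frac{e_1^2}{2\mu h}+2hSe_1+\frac{e_2}2\le\frac{\mu hZ}{100},\qquad \mathbb E\|\nabla\mathcal L(y)\|^2\le2A^2+\frac Z{100}. \tag{8}
$$
*After $N\ge100\Delta/(\mu h\varepsilon^2)$ iterations, a uniformly chosen candidate satisfies $\mathbb E\|\nabla\mathcal L(y)\|^2\le\varepsilon^2/2$.*

*Proof.* Coherence gives $\mathcal L(x(h))\le\mathcal L(\theta)-\mu hA^2$. By smoothness at $x(h)$ and Lemma 1,
$$
\mathbb E\mathcal L(\theta^+)\le\mathcal L(\theta)-\mu hA^2+(A+2hS)e_1+e_2/2.
$$
Using $Ae_1\le\mu hA^2/2+e_1^2/(2\mu h)$ and (8), we get
$$
\mathbb E\mathcal L(\theta^+)\le\mathcal L(\theta)-\mu h\,(0.49A^2-0.01\varepsilon^2).
$$
Summing over the iterations shows that the average of $\mathbb EA^2$ is at most $\varepsilon^2/24$. The second part of (8) finishes the proof. ∎

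*Proof of Theorem 1.* An iteration is one epoch of (3), and its candidate is $\theta$. Let $\xi_l$ be the sampling error of batch $l$. Then
$$
\theta^{(k)}-\theta=-h\sum_{l\le k}g_l(\theta)-h\sum_{l\le k}\xi_l-h\sum_{l\le k}\big(g_l(\theta^{(l-1)})-g_l(\theta)\big).
$$
The $\xi_l$ are martingale differences. By Assumption 4, the quantity $D=\max_k\|\theta^{(k)}-\theta\|_2$ satisfies $D\le hS+h\sqrt V+hD$. Hence $D\le2h(S+\sqrt V)$.

Lemma 1 gives $\|x(h)-\theta+hg(\theta)\|\le h^2S$. Therefore
$$
\theta^+-x(h)=-h\sum_l\xi_l+r,\qquad \|r\|_2\le3h^2(S+\sqrt V).
$$
The choice of $h$ gives $hS\le2c_0\mu\sqrt Z$, $hV\le c_0\mu\varepsilon^2$ and $h\sqrt V\le c_0\mu\varepsilon$. It follows that
$$
e_1\le9c_0\mu h\sqrt Z,\qquad e_2\le(2c_0+162c_0^2)\mu hZ,\qquad \|\nabla\mathcal L(\theta)\|^2\le2A^2+32c_0^2Z.
$$
Thus (8) holds, and Lemma 2 gives the number of epochs. Solving for $\varepsilon^2$ gives the rate. ∎

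## C PROOF OF PROPOSITION 1 AND THEOREM 2

*Proof of Proposition 1.* With $L=1$ we have $R=h^4S^2+h^2V$. Also $nh^2\le h^2+h^3/\mu\le1$.

*Predictions.* Condition on $U$ and put $\tau=Uh/n$. Let $\xi_l$ be the sampling error at $y_l$. Then
$$
y_j-x(j\tau)=-\tau\sum_{l<j}\xi_l-\tau\sum_{l<j}\big(g(y_l)-g(x(l\tau))\big)+\sum_{l<j}\int_{l\tau}^{(l+1)\tau}\big(g(x(s))-g(x(l\tau))\big)ds.
$$
Each integral has norm at most $S\tau^2$. So $D=\max_j\|y_j-x(j\tau)\|_2$ satisfies $D\le h\sqrt{V/n}+hD+h^2S/n$. This gives
$$
\mathbb E\|y_n-x(Uh)\|^2\le8R/n.
$$
The same argument with one step gives $\mathbb E\|y-x(Uh)\|^2\le8R$. Consequently $\mathbb E\|y_n-y\|^2\le32R$.

*Bias.* We have $\mathbb E\theta^+=\theta-h\,\mathbb Eg(y_n)$ and $x(h)=\theta-h\,\mathbb Eg(x(Uh))$. Since $g$ is $1$-Lipschitz, the squared bias is at most $8h^2R/n$.

*Second moment.* Let $\bar g=\frac1h\int_0^hg(x(s))ds$, so that $\theta^+-x(h)=-h(d-\bar g)-hd'$. By Lemma 1, $\|g(y)-\bar g\|\le\|y-\theta\|+2hS$. Hence
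$$
h^2\mathbb E\|d-\bar g\|^2\le h^2\big(V+2h^2(S^2+V)+8h^2S^2\big)\le10R.
$$
For the correction,
$$
h^2\mathbb E\|d'\|^2\le\frac{h^2}{n}\big(32n^2R+2nV\big)\le34R.
$$
Together these give $\mathbb E\|\theta^+-x(h)\|^2\le88R$. ∎

*Proof of Theorem 2.* First ignore step 2 of the algorithm. By (5) and Lemma 1,
$$
R\le(4c_0^3+c_0)\mu hZ\le5c_0\mu hZ.
$$
Proposition 1 and $n\ge h/\mu$ give
$$
\frac{e_1^2}{2\mu h}\le4R,\qquad 2hSe_1\le h^4S^2+\frac{e_1^2}{h^2}\le9R,\qquad \frac{e_2}2\le44R.
$$
Since $U$ is uniform, we also have $\mathbb E\|\nabla\mathcal L(y)\|^2\le2A^2+16R$. Thus (8) holds, and Lemma 2 bounds the expected squared gradient of the output by $\varepsilon^2/2$.

By Chebyshev's inequality, step 2 stops the method with probability at most
$$
\frac nN\le\frac{(\mu h+h^2)\varepsilon^2}{100\Delta}\le\frac{\varepsilon^2}{100\Delta}.
$$
As $\|\nabla\mathcal L(\theta_0)\|^2\le2\Delta$, this adds at most $\varepsilon^2/50$.

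The method uses at most $8N$ epochs, and $1/(\mu h)=c_0^{-1}\max\{\Gamma^{2/3},V/(\mu^2\varepsilon^2)\}$. This proves the first claim. For (4), set $\varepsilon^2$ equal to its right-hand side with $C$ large. Either $\varepsilon^2>2L\Delta$ and $\theta_0$ suffices, or $8N\le T$. ∎

## D PROOF OF THEOREM 3

Auxiliary notation is local to this appendix. Throughout, $m$ is an integer larger than a suitable absolute constant.

### D.1 Writing Hidden Bits One at a Time

Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$. Fix a smooth even function $w\ge0$ such that

- $w'<0$ on $(0,1)$ and $w=0$ on $[1,3]$;
- $w'>0$ on $(3,\infty)$ and $w(u)=u-4$ for $u\ge5$.

For a bit $v\in\{\pm1\}$ and $\kappa\in[1,2]$, put
$$
\chi(u)=1-\Psi(4u-1),\qquad \ell(u)=\Psi(u-7)-\Psi(-u-7),\qquad W_\kappa(u)=w(u)+\kappa\chi(vu).
$$
The function $W_\kappa$ has two wells, and the one on the side of $v$ is lower. The derivative $\chi'\le0$ is supported in $[1/4,1/2]$, where $w'\le-c$. Therefore
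$$
w'W_\kappa'\ge(w')^2,\qquad |w'|\le|W_\kappa'|\le C|w'|. \tag{9}
$$

We now define a potential $\phi^v(r,u)$, a velocity $a(r,u)$ and a window $\beta(r)$, all $5m$-periodic in $r$. For $r\in[0,5]$, let
$$
\begin{aligned}
\Xi(r,u)&=u+A_0\Psi(r-1)\tanh u,\qquad \beta(r)=2\Psi'(r-2),\\
\phi^v(r,u)&=(1-\Psi(r-3))\,W_1\big(\Xi(r,u-2v\Psi(r-2))\big)+\Psi(r-3)\,W_2(u),\\
a(r,u)&=-\big(1-\Psi(r)+\Psi(r-4)\big)w'(u)-\ell(u)-\frac{\partial_r\Xi(r,u)}{\partial_u\Xi(r,u)}.
\end{aligned}
$$
We choose the absolute constant $A_0$ so that
$$
W_1(\Xi(3,u-2v))\ge W_2(u)\quad\text{for all }u. \tag{10}
$$
This is possible. If $|u-2v|\le1$, the right side is zero. Otherwise, the left side is at least $|u|+A_0\tanh1-C$ and the right side is at most $|u|+C$.

For $r\in[5,5m]$, let
$$
\phi^v(r,u)=W_{\kappa(r)}(u),\qquad a=-w'-\ell,\qquad \beta=0.
$$
Here $\kappa(r)$ is smooth and nonincreasing, equals $2$ near $r=5$, and equals $1$ near $r=5m$. We choose it with $|\kappa'|,|\kappa''|\le C/m$, and with $\kappa'\le-1/(10m)$ on $[6,5m-1]$. We call $r$ *idle* if it lies in this last interval modulo $5m$.

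The pieces join smoothly. The first and second derivatives of $\phi^v$ are bounded by $C$, as are $a$ and its first derivatives. Also $0\le\phi^v\le|u|+C$. Neither $a$ nor $\beta$ depends on $v$.

Define the dissipation $\mathcal D=-\partial_r\phi^v-(a+v\beta)\,\partial_u\phi^v$. We claim that $\mathcal D\ge\ell\,\partial_u\phi^v$ for every $r$.

- On $[0,1]$ and $[4,5m]$, this follows from (9) and $\kappa'\le0$.
- On $[1,2]$ and $[2,3]$, the chain rule gives equality.
- On $[3,4]$, it follows from (10).

For $|u|\ge7$ we have $\operatorname{sign}(u)\,\partial_u\phi^v\ge1$. Keeping the remaining terms when $r$ is idle, we obtain
$$
\mathcal D\ge\mathbf 1\{|u|\ge8\}+\mathbf 1\{r\text{ idle}\}\Big(\frac{\chi(vu)}{10m}+w'(u)^2\Big). \tag{11}
$$

Now take bits $v_1,\dots,v_m$. For $(\tau,u)\in\mathbb R\times\mathbb R^m$, put $r_i=\tau-5i$ and
$$
P(\tau,u)=\sum_i\phi^{v_i}(r_i,u_i),\qquad X(\tau,u)=\Big(1,\ \big(a(r_i,u_i)+v_i\beta(r_i)\big)_{i\le m}\Big).
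$$
At most two indices are not idle. Exactly one index has $r_i\in[0,5)$ modulo $5m$, and we call it *active*. Only the active index can have $\beta(r_i)\neq0$.

**Lemma 3.**

1. *$P\ge0$ and $P(0)\le Cm$. Every first partial derivative of $P$ is bounded by $C$, and $\nabla P$ is $C$-Lipschitz.*
2. *$\|X\|\le C(1+\|\nabla_uP\|)$.*
3. *Where $P\ge m/10$, we have $-\langle\nabla P,X\rangle\ge c(1+\|\nabla_uP\|^2)$ and $\|\nabla P\|\ge c$.*
4. *Where $P<m/5$, at least $4m/5-2$ indices satisfy $v_iu_i>0$.*

*Proof.* The Hessian of $P$ in $u$ is diagonal and bounded. An idle index contributes $O(1/m)$ to each first or second derivative involving $\tau$. This proves part 1.

Let $\Sigma=\sum_{i\text{ idle}}w'(u_i)^2$. By (9), $\Sigma\le\|\nabla_uP\|^2\le C(1+\Sigma)$. Since $|\ell|\le|w'|$, part 2 follows.

By (11), $-\langle\nabla P,X\rangle\ge\Sigma$. For part 3, we show that this quantity is also at least $c$. If some $|u_i|\ge8$, this is immediate from (11). Otherwise, note that $\chi(vu)+w'(u)^2$ vanishes only for $vu\in[1,3]$, where $W_2=0$. By compactness,
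$$
W_2(u)\le\tfrac1{50}+C\big(\chi(vu)+w'(u)^2\big)\qquad(|u|\le8).
$$
So $P\ge m/10$ forces $\sum_{i\text{ idle}}(\chi(v_iu_i)+w'(u_i)^2)\ge cm$, and (11) gives the claim. Part 2 and the Cauchy–Schwarz inequality then give $\|\nabla P\|\ge c$.

Finally, each idle index with $v_iu_i\le0$ contributes at least $1$ to $P$. This proves part 4. ∎

### D.2 Masking the Bits

Let $\lambda\in(0,1]$ and $\gamma\ge1$, and put $\omega=\gamma/\lambda$ and $\Lambda=\gamma/\lambda^2$. Let $\delta\in(0,1/2]$ be a small absolute constant.

A *hint* for a bit $v$ is a $\Lambda$-Lipschitz function $H=\bar H+B'$ on $\mathbb R$, where $\bar H$ is a constant, $|\bar H-v|\le\delta$, and $\sup|B|\le\delta$. If $|B'|=p$ at some point, then $B$ changes by at least $p^2/\Lambda$ over an interval around that point. Hence $|B'|\le\sqrt\Lambda$ and $|H|\le3\sqrt\Lambda$.

Take hints $H_i=\bar H_i+B_i'$ for the bits $v_i$, and phases $\psi_1,\dots,\psi_m$. For $x=(s,t,y,u)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, put $\tau=t/\gamma$, $r_i=\tau-5i$, and
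$$
\begin{aligned}
z_i&=u_i-\beta(r_i)B_i(s/\omega),\\
Q(x)&=P(\tau,z)+m^{-1/2}\sum_j\big(1+\sin(y_j+\psi_j)\big),\\
Y(x)&=\Big(\omega,\ \gamma,\ 0,\ \big(a(r_i,u_i)+H_i(s/\omega)\beta(r_i)\big)_{i\le m}\Big).
\end{aligned}
$$
Let $\Theta$ be smooth, with $\Theta(0)=0$, $0\le\Theta'\le1$ and $|\Theta''|\le C/m$. We require $\Theta'=0$ below $m/8$ and $\Theta'=1$ above $m/5$. Define
$$
F=\Theta(Q),\qquad f=-\lambda\rho Y,\qquad \rho=\begin{cases}\Theta'(Q)&\text{if }\gamma\le\sqrt m,\\ 1&\text{if }\gamma>\sqrt m.\end{cases}
$$
Call $x$ a *hit* if $v_iu_i>0$ for at least $3m/4$ indices.

**Lemma 4.** *There are absolute constants $\delta>0$ and $0<c_1\le1\le C_1$ such that:*

1. *$F\ge0$ and $F(0)\le C_1m$, and both $\nabla F$ and $f$ are $C_1$-Lipschitz.*
2. *$\langle f,\nabla F\rangle\ge c_1\lambda\|\nabla F\|^2$ and $\|f\|\le C_1(\gamma-1+\|\nabla F\|)$.*
3. *If $x$ is not a hit, then $\rho(x)=1$ and $\|\nabla F(x)\|^2\ge\frac1m\sum_j\cos^2(y_j+\psi_j)$.*

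*Proof.* Below, $P$ and its derivatives are evaluated at $(\tau,z)$.

*Smoothness.* The vectors $z$ and $u$ differ only in the active coordinate. Since $\Lambda\le\omega^2$, the first derivatives of $z-u$ are bounded and Lipschitz, with absolute constants. Lemma 3(1) shows that $\nabla Q$ is $C$-Lipschitz and that
$$
\|\nabla_uP\|^2\le\|\nabla Q\|^2\le C+\|\nabla_uP\|^2\le Cm. \tag{12}
$$
With $|\Theta''|\le C/m$, this gives the claims about $F$.

The Lipschitz constants of $Y$ in $s$, $t$ and $u$ are at most $C\Lambda/\omega$, $C\sqrt\Lambda/\gamma$ and $C$, respectively. Each is at most $C/\lambda$. Moreover, Lemma 3(2) gives
$$
\lambda\|Y\|\le C(\gamma+\|\nabla Q\|). \tag{13}
$$
If $\gamma\le\sqrt m$, then $\|\nabla\rho\|\le C/\sqrt m$ and $\lambda\|Y\|\le C\sqrt m$. Otherwise $\rho$ is constant. In both cases $f$ is $C$-Lipschitz.

*Coherence.* We may assume $\Theta'(Q)>0$, so that $P\ge m/8-2\sqrt m\ge m/10$. Along $Y$ we have $\dot\tau=1$ and
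$$
\dot z_i=a(r_i,u_i)+\bar H_i\beta(r_i)-\beta'(r_i)B_i(s/\omega).
$$
This equals $a(r_i,z_i)+v_i\beta(r_i)$, except for an error of at most $C\delta$ in the active coordinate. For small $\delta$, Lemma 3(3) and (12) give
$$
-\langle\nabla Q,Y\rangle\ge c(1+\|\nabla_uP\|^2)-C\delta\ge c_1\|\nabla Q\|^2.
$$
Multiplying by $\lambda\rho\,\Theta'(Q)$ and using $\rho\ge\Theta'(Q)$ proves the first inequality of part 2.

*Norm.* We apply (13) in three cases.

- If $\gamma>\sqrt m$, then $\|f\|\le C\gamma\le2C(\gamma-1)$.
- If $2<\gamma\le\sqrt m$, then $\|f\|\le C(\gamma+\|\nabla F\|)$, and $\gamma\le2(\gamma-1)$.
- If $\gamma\le2$, the chain rule gives $\|\nabla P\|\le C\|\nabla Q\|$. By Lemma 3(3), $\|\nabla Q\|\ge c$ wherever $\rho>0$. Hence $\|f\|\le C\rho\|\nabla Q\|=C\|\nabla F\|$.

*Part 3.* If $P<m/5$, then Lemma 3(4) gives $v_iu_i>0$ for at least $4m/5-3\ge3m/4$ indices. So a point that is not a hit has $Q\ge P\ge m/5$, and thus $\rho=\Theta'(Q)=1$. Differentiating in $y$ gives the bound. ∎

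### D.3 Scaling

Take $\gamma=1+G/\varepsilon$, $\lambda=4C_1\mu/c_1$ and $m=\lfloor L\Delta/(16C_1^2\varepsilon^2)\rfloor$. With $\theta_0=0$ and $x=L\theta/(4C_1\varepsilon)$, define
$$
\mathcal L(\theta)=\frac{16C_1\varepsilon^2}{L}F(x),\qquad g_1(\theta)=\frac{\varepsilon}{C_1}f(x),\qquad g_2=\dots=g_K=0,
$$
with no sampling noise. Then $\nabla\mathcal L=4\varepsilon\nabla F$, and Lemma 4 gives Assumptions 1–4.

We have $c\Gamma\le\Lambda\le\Gamma$. Choosing $\mu_0$ small ensures that $\lambda\le1$ and that $\Lambda$ exceeds any required absolute constant. The hypothesis $L\Delta/\varepsilon^2\ge C\log(2\Gamma)$ ensures that $m$ is large and that
$$
(\Lambda m+1)\big(e^{-m/25}+e^{-m/8}\big)\le\tfrac14. \tag{14}
$$

Only the first query of each epoch is informative. We call these $T$ query points, together with the output, the *visited points*. Consider the *simulated run*, in which every query is answered as if $\rho=1$. Each answer is then determined by the query and one value of one hint. If no visited point is a hit, the simulated and real runs coincide.

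Choose the phases independently and uniformly in $[0,2\pi]$. The simulated run does not depend on them. By Hoeffding's inequality, each visited point satisfies
$$
\frac1m\sum_j\cos^2(y_j+\psi_j)\ge\frac14 \tag{15}
$$
except with probability $e^{-m/8}$. A point that satisfies (15) and is not a hit has $\|\nabla\mathcal L\|\ge2\varepsilon$. It remains to choose hints that prevent hits.

We use the function $\operatorname{tri}(s)=4\operatorname{dist}(s,\mathbb Z)$. It is $4$-Lipschitz, vanishes on $\mathbb Z$, and has mean $1$.

### D.4 Randomized Methods

Put $J=\lfloor\Lambda^{2/3}\rfloor$ and $D=\delta\sqrt J/100\ge2$. Draw a uniform bit $v$. Given $v$, draw independent $\xi_1,\dots,\xi_J\in\{\pm D\}$ with mean $v$. Let $H$ be $1$-periodic, with
$$
H(s)=\xi_k\operatorname{tri}(Js)\qquad\text{for }s\in[(k-1)/J,\,k/J].
$$
Its Lipschitz constant is $4DJ\le\Lambda$.

Let $I(s)=\int_0^s(H-v)$. Kolmogorov's maximal inequality gives
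$$
\Pr\Big(\max_k|I(k/J)|\ge\frac\delta4\Big)\le\frac{16D^2}{J\delta^2}<\frac1{500}.
$$
On this event we replace $H$ by the constant $v$. Otherwise $|I|\le\delta/4+(D+1)/J\le\delta/2$ on $[0,1]$. In that case $H$ is a hint, with $\bar H=v+I(1)$ and the periodic function $B(s)=I(s)-sI(1)$. We draw the pairs $(v_i,H_i)$ independently in this way.

*One bit.* Put $q=\lfloor D^2/10^4\rfloor\ge c\Lambda^{2/3}$. Without the replacement, an evaluation of $H$ reveals at most one $\xi_k$. The two laws of $\xi_k$ have Kullback–Leibler divergence at most $4/D^2$. By the chain rule and Pinsker's inequality, the two laws of the transcript of $q$ adaptive evaluations are within $\sqrt{2q}/D$ in total variation. Allowing for the replacement, any guess of $v$ from $q$ evaluations is correct with probability at most
$$
\frac12+\frac{\sqrt{2q}}{2D}+\frac1{500}\le0.51.
$$

*All bits.* Suppose $T\le qm/100$, and let $T_i$ count the evaluations of $H_i$ in the simulated run. Given the method's random seed and the full transcript, let $p_i$ be the posterior probability of the likelier value of $v_i$.

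A procedure for guessing $v_i$ can simulate all other hints and stop before evaluation $q+1$ of $H_i$. Hence $\mathbb Ep_i\le0.51+\Pr(T_i>q)$. Since $\sum_iT_i\le T$, we get $\mathbb E\sum_i(p_i-\frac12)\le m/50$. By Markov's inequality, $\sum_ip_i\le0.6m$ with probability at least $4/5$.

Given the seed, the transcript imposes separate constraints on the separate hints. The bits are therefore independent under the posterior, while the visited points are fixed. When $\sum_ip_i\le0.6m$, Hoeffding's inequality shows that each visited point is a hit with probability at most $e^{-2(0.15)^2m}\le e^{-m/25}$.

By (14), with probability at least $1-\frac15-\frac14>\frac12$, no visited point is a hit and all of them satisfy (15). Thus some instance has $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge2\varepsilon^2$. A successful method must have
$$
T>qm/100\ge c\,\Gamma^{2/3}L\Delta/\varepsilon^2.
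$$

### D.5 Deterministic Methods

Put $p=\lceil2/\delta\rceil$ and $q=\lfloor\Lambda/(16p)\rfloor\ge c\Lambda$. We use hints of period $1/p$ and divide a period into $2q$ equal cells.

Given at most $q$ evaluation points, choose $q$ cells whose interiors contain none of them modulo $1/p$. Let $H(s)=2v\operatorname{tri}(2pqs)$ on these cells and $H=0$ elsewhere. This function has mean $v$ and Lipschitz constant $16pq\le\Lambda$. It also satisfies $|\int_0^s(H-v)|\le2/p\le\delta$. So for either value of $v$, it is a hint that vanishes at all the evaluation points.

Suppose $T\le qm/100$. In the simulated run, answer the first $q$ evaluations of each $H_i$ by zero. When an index reaches $q$ evaluations, fix $v_i=1$ and a consistent hint, and use that hint from then on. At most $m/100$ indices are fixed in this way.

At the end, choose the remaining bits independently and uniformly, with consistent hints. The run does not depend on these bits. At any visited point, the expected number of indices with $v_iu_i>0$ is at most $0.6m$. So the point is a hit with probability at most $e^{-m/25}$.

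By (14), some choice of bits and phases gives $\|\nabla\mathcal L\|\ge2\varepsilon$ at all visited points. This also covers an output drawn from the starting points of the epochs. A successful deterministic method must have
$$
T>qm/100\ge c\,\Gamma L\Delta/\varepsilon^2.
$$

### D.6 The Sampling Term

We use Theorem 3 of Arjevani et al. (2023). It provides absolute constants $c,c'>0$ such that the following holds for $\varepsilon\le c'\sqrt{L\Delta}$. Suppose a randomized algorithm achieves $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ for every $L$-smooth $F$ with initial gap at most $\Delta$, and every unbiased gradient oracle with variance at most $\varsigma^2$. Then it needs at least $cL\Delta\varsigma^2/\varepsilon^4$ queries, counting the output as a query.

Take $\mathcal L=F$ and $\varsigma=K\sigma/\mu$. Let every batch return $\mu/K$ times a fresh oracle answer. Then $g=\mu\nabla\mathcal L$, and Assumptions 1–4 hold. Hence
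$$
KT+1\ge\frac{cL\Delta K^2\sigma^2}{\mu^2\varepsilon^4}.
$$
Section D.4 gives $T\ge1$, so $T\ge cL\Delta K\sigma^2/(2\mu^2\varepsilon^4)$. Combining this with Section D.4, or with Section D.5 for deterministic methods, proves Theorem 3. ∎
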